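# A Short Convergence Proof for Policy Learning in the Finite Horizon Linear Quadratic Control Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Zhang and Wu showed that gradient descent over affine policies converges globally, at a linear rate, for finite horizon linear–quadratic control with noise moments estimated from data. We give a short, self-contained proof of their theorem. First, the one-step Bellman identity is summed along a trajectory, which gives the usual cost difference formula. Second, the same identity is summed along the difference of two trajectories driven by the same noise, which replaces the whole perturbation analysis of state means and covariances. The iteration bound is preserved, and the stepsize becomes an explicit monomial whose degree does not depend on the horizon.

*Keywords:* linear–quadratic control; policy gradient methods; affine policies; global convergence.

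## 1. Introduction

Linear–quadratic (LQ) control is classically solved by a backward Riccati recursion [1]. Policy gradient methods instead treat the feedback gains as free parameters and descend along the gradient of the cost. The cost is not convex in the gains, so their convergence requires proof.

Fazel, Ge, Kakade and Mesbahi [2] proved global linear convergence over an infinite horizon. Hambly, Xu and Yang [3] treated a finite horizon with centered additive noise. Zhang, Zhang and Wu [4, Theorem 3.14] extended that result to time-varying systems, affine policies and noise with a nonzero empirical mean. Related results cover affine policies for discounted tracking [5] and general finite horizon decision processes [6].

The proofs in [2, 3, 4] combine gradient dominance with a descent estimate. Gradient dominance follows by completing a square. The descent estimate takes most of the work, because it requires perturbation bounds for the operators that propagate the state covariance. In [4], the theorem is preceded by twelve auxiliary statements, five of them devoted to these bounds. They introduce a factor $\rho^{2T}$ into the stepsize condition, where $T$ is the horizon and $\rho>1$ bounds the closed-loop matrices.

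A second route uses compactness of sublevel sets [7, 8]. It quickly shows that some stepsize works. To obtain a polynomial stepsize, one must also estimate the Hessian on a sublevel set and keep each update segment inside that set.

**Contributions.** We prove the theorem of [4] without covariance perturbation, products of closed-loop matrices, Hessian estimates or compactness. If two policies are run on the same noise, the difference of their trajectories solves the same control system with zero initial state and no noise. The Bellman identity therefore applies to this difference and bounds it in one step. The gradient formula and the descent estimate then come out of a single expansion.

This second use of the identity is the only step offered as new here. In control language it is a dissipation inequality in the sense of Willems [9], followed by a small-gain argument in the sense of Zames [10]. The cost difference formula is the LQ case of a lemma of Kakade and Langford [11]. The bounds in terms of the cost and the gradient dominance argument follow [2, 3], and the final iteration is Polyak's [12]. Everything we use is proved below.

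**Notations and Organization.** We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. For a matrix sequence $G=(G_t)$, put $\|G\|=\max_t\|G_t\|$ and $\|G\|_F^2=\sum_t\|G_t\|_F^2$. For sequences $f,g$ of square integrable random vectors, put
$$
\langle f,g\rangle=\sum_{t=0}^{T-1}\mathbb E[f_t^\top g_t],\qquad \|f\|=\langle f,f\rangle^{1/2},\qquad (Gf)_t=G_tf_t .
$$
Thus $\|Gf\|\le\|G\|\,\|f\|\le\|G\|_F\|f\|$.

Section 2 describes the problem and Section 3 contains the proof. Section 4 gives two examples concerning the scope of the theorem, and Section 5 concludes.

## 2. Problem Setup

### 2.1. LQ Problem with Estimated Noise Moments

The state $x_t\in\mathbb R^m$ and the control $u_t\in\mathbb R^n$ satisfy
$$
x_{t+1}=A_tx_t+B_tu_t+D_tw_t,\qquad t=0,\dots,T-1 .
$$
An affine policy is a sequence $K=(K_0,\dots,K_{T-1})$ of $n\times(m+1)$ matrices, acting by
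$$
u_t=-K_tz_t,\qquad z_t=\begin{bmatrix}x_t\\1\end{bmatrix}.
$$
These are $\widehat K$ and $\widehat x_t$ in [4]. The cost of $K$ is
$$
C(K)=\mathbb E\Big[\sum_{t=0}^{T-1}\big(x_t^\top Q_tx_t+u_t^\top R_tu_t\big)+x_T^\top Q_Tx_T\Big].
$$

**Assumption 2.1.** The matrices $Q_t$ and $R_t$ are positive definite. The random vectors $x_0,w_0,\dots,w_{T-1}$ are independent and have finite second moments.

Set $\underline\sigma_Q=\min_t\sigma_{\min}(Q_t)$ and $\underline\sigma_R=\min_t\sigma_{\min}(R_t)$. In [4], $\underline\sigma_Q$ is required to be positive but is written with $Q_t$ padded by a zero row and column. It has to be read with $Q_t$ itself, as here.

The cost depends on the noise only through $\bar w_t=\mathbb E[w_t]$ and $\mathbb E[w_tw_t^\top]$. In [4, Section 3], these are held fixed at the moments of the empirical law $\widehat{\mathbb P}_M$ of $M$ samples from an unknown law $\mathbb P$. Given the sample, this is the case $w_t\sim\widehat{\mathbb P}_M$ of Assumption 2.1.

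Starting from $K^0$, the policy gradient method is
$$
K^{j+1}=K^j-\eta\nabla C(K^j). \tag{2.1}
$$
Let $K^*$ be an optimal policy. Write $\Sigma_t(K)=\mathbb E[z_tz_t^\top]$ and $\Sigma_K=\sum_{t=0}^T\Sigma_t(K)$. The hypothesis $\underline\sigma_X>0$ of [4] is a uniform bound
$$
\Sigma_t(K)\succeq\underline\sigma_X\mathbf I,\qquad t=0,\dots,T, \tag{2.2}
$$
which is applied there at every iterate. We need it only at iterates whose cost is at most $C(K^0)$. In particular, it suffices that (2.2) hold on that sublevel set.

### 2.2. LQ Problem with Centered Noise

We move the noise mean into the system matrix. Define
$$
\widetilde A_t=\begin{bmatrix}A_t&D_t\bar w_t\\0&1\end{bmatrix},\quad
\widetilde B_t=\begin{bmatrix}B_t\\0\end{bmatrix},\quad
\widetilde Q_t=\begin{bmatrix}Q_t&0\\0&0\end{bmatrix},\quad
\xi_t=\begin{bmatrix}D_t(w_t-\bar w_t)\\0\end{bmatrix}.
$$
Then
$$
z_{t+1}=\widetilde A_tz_t+\widetilde B_tu_t+\xi_t,
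$$
where $\xi_t$ is centered and independent of $z_t$. This rewriting changes neither $C$ nor the iteration (2.1).

## 3. Gradient Descent and Convergence Analysis

### 3.1. Comparison of Two Policies

Fix a policy $K$. Put $F_t=\widetilde A_t-\widetilde B_tK_t$, $P_T=\widetilde Q_T$ and
$$
\begin{aligned}
P_t&=\widetilde Q_t+K_t^\top R_tK_t+F_t^\top P_{t+1}F_t,\\
H_t&=R_t+\widetilde B_t^\top P_{t+1}\widetilde B_t,\\
E_t&=R_tK_t-\widetilde B_t^\top P_{t+1}F_t .
\end{aligned}
$$
Then $P_t\succeq0$ and $H_t\succeq\underline\sigma_R\mathbf I$. For all $y\in\mathbb R^{m+1}$ and $v\in\mathbb R^n$, expanding the left side gives the Bellman identity
$$
\begin{aligned}
&y^\top\widetilde Q_ty+(K_ty+v)^\top R_t(K_ty+v)+(F_ty-\widetilde B_tv)^\top P_{t+1}(F_ty-\widetilde B_tv)\\
&\qquad=y^\top P_ty+2v^\top E_ty+v^\top H_tv .
\end{aligned}\tag{3.1}
$$
We sum it along two different sequences.

**Lemma 3.1 (Cost Difference and State Difference).** *Let $z$ and $z'$ be the trajectories of $K$ and $K+\Delta$, with the same initial state and the same noise. Put $d=z'-z$ and $v=\Delta z'$. Then*
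$$
C(K+\Delta)-C(K)=2\langle v,Ez'\rangle+\langle v,Hv\rangle, \tag{3.2}
$$
$$
\underline\sigma_Q\|d\|^2\le2\langle v,Ed\rangle+\langle v,Hv\rangle. \tag{3.3}
$$

*Proof.* The policy $K+\Delta$ uses the control $-(K_tz'_t+v_t)$, so $z'_{t+1}=F_tz'_t-\widetilde B_tv_t+\xi_t$. Evaluate (3.1) at $(z'_t,v_t)$, take expectations and sum over $t$. Since $\xi_t$ is centered and independent of $z'_t$, the sum telescopes to
$$
C(K+\Delta)=\mathbb E[z_0^\top P_0z_0]+\sum_{t=0}^{T-1}\mathbb E[\xi_t^\top P_{t+1}\xi_t]+2\langle v,Ez'\rangle+\langle v,Hv\rangle. \tag{3.4}
$$
Subtracting the case $\Delta=0$ gives (3.2).

The difference satisfies $d_0=0$ and $d_{t+1}=F_td_t-\widetilde B_tv_t$. Summing (3.1) at $(d_t,v_t)$ and dropping the nonnegative $R_t$ terms gives
$$
\sum_{t=0}^T\mathbb E[d_t^\top\widetilde Q_td_t]\le2\langle v,Ed\rangle+\langle v,Hv\rangle .
$$
The last coordinate of $d_t$ is zero, so $d_t^\top\widetilde Q_td_t\ge\underline\sigma_Q|d_t|^2$. This proves (3.3). $\square$

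Formula (3.2) also shows that $K^*$ exists. Choosing $K_t=H_t^{-1}\widetilde B_t^\top P_{t+1}\widetilde A_t$ backward in time makes $E=0$, and the right side of (3.2) is then nonnegative.

### 3.2. Expansion of the Cost and the Policy Gradient

Throughout this subsection, $K$ satisfies (2.2) and $C(K)\le C(K^0)$. We abbreviate $\Sigma_t=\Sigma_t(K)$ and set
$$
\alpha=\frac{(1+\|R\|)(1+\|B\|)^2\,(1+C(K^0))}{\underline\sigma_X},\qquad \kappa=\frac{\alpha}{\underline\sigma_Q}.
$$

**Lemma 3.2 (Bounds from the Cost).** *We have $\|H\|\le\alpha$, $\|E\|\le\alpha$, $\kappa\ge1$ and $\|z\|^2\le2\kappa$.*

*Proof.* The diagonal entries in (2.2) give $\underline\sigma_X\le1$ and $\underline\sigma_X\le\mathbb E|x_t|^2$. Hence $\mathbb E|z_t|^2=1+\mathbb E|x_t|^2\le2\,\mathbb E|x_t|^2/\underline\sigma_X$, and
$$
\|z\|^2\le\frac{2C(K)}{\underline\sigma_X\underline\sigma_Q}\le2\kappa .
$$
Formula (3.4) with $\Delta=0$, started at time $t$, shows that the cost incurred from time $t$ onward is at least $\mathbb E[z_t^\top P_tz_t]$. Therefore
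$$
\underline\sigma_X\|P_t\|\le\operatorname{Tr}(P_t\Sigma_t)\le C(K^0),\qquad t=0,\dots,T.
$$
It follows that $\|P_t\|\le\alpha$ and $\|H_t\|\le\|R\|+\|B\|^2C(K^0)/\underline\sigma_X\le\alpha$. The quadratic form (3.1) is nonnegative, so $\|E_t\|^2\le\|P_t\|\,\|H_t\|\le\alpha^2$. Finally, $\underline\sigma_Q\le\|P_T\|\le\alpha$. $\square$

The next lemma identifies the gradient and bounds the remainder at the same time.

**Lemma 3.3 (Gradient and Smoothness).** *We have $\nabla_tC(K)=2E_t\Sigma_t$ and $\|\nabla C(K)\|_F\le4\alpha\kappa$. If $\|\Delta\|_F\le1/(6\kappa)$, then*
$$
\Big|C(K+\Delta)-C(K)-2\sum_{t=0}^{T-1}\operatorname{Tr}(\Delta_t^\top E_t\Sigma_t)\Big|\le80\,\alpha\kappa^2\|\Delta\|_F^2 . \tag{3.5}
$$

*Proof.* Let $\delta=\|\Delta\|_F\le1/(6\kappa)$. By (3.3) and Lemma 3.2,
$$
\|d\|^2\le2\kappa\|v\|\,\|d\|+\kappa\|v\|^2 .
$$
Since $\kappa\ge1$, this forces $\|d\|\le3\kappa\|v\|$. From $v=\Delta z+\Delta d$ we then get $\|v\|\le\delta\|z\|+\tfrac12\|v\|$. Thus
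$$
\|v\|\le2\delta\|z\|,\qquad\|d\|\le6\kappa\delta\|z\| .
$$
Substituting $z'=z+d$ into (3.2) gives
$$
C(K+\Delta)-C(K)-2\langle\Delta z,Ez\rangle=2\langle\Delta d,Ez\rangle+2\langle v,Ed\rangle+\langle v,Hv\rangle .
$$
In absolute value, the right side is at most
$$
(12\kappa+24\kappa+4)\,\alpha\delta^2\|z\|^2\le80\,\alpha\kappa^2\delta^2 .
$$
Since $\langle\Delta z,Ez\rangle=\sum_t\operatorname{Tr}(\Delta_t^\top E_t\Sigma_t)$, this proves (3.5) and hence the gradient formula. The gradient bound follows from $|2\langle\Delta z,Ez\rangle|\le2\alpha\delta\|z\|^2\le4\alpha\kappa\delta$. $\square$

**Lemma 3.4 (Gradient Dominance).** *We have*
$$
C(K)-C(K^*)\le\frac{\|\Sigma_{K^*}\|}{4\underline\sigma_X^2\underline\sigma_R}\,\|\nabla C(K)\|_F^2 .
$$

*Proof.* Apply (3.2) with $K+\Delta=K^*$. Since $2v^\top e+v^\top H_tv\ge-|e|^2/\underline\sigma_R$ for all vectors $v$ and $e$,
$$
C(K)-C(K^*)\le\frac1{\underline\sigma_R}\sum_{t=0}^{T-1}\operatorname{Tr}\big(E_t\Sigma_t(K^*)E_t^\top\big)\le\frac{\|\Sigma_{K^*}\|}{\underline\sigma_R}\|E\|_F^2 .
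$$
By Lemma 3.3 and (2.2), $\|\nabla C(K)\|_F\ge2\underline\sigma_X\|E\|_F$. $\square$

### 3.3. Convergence Rate and Iteration Complexity

We now obtain [4, Theorem 3.14] with an explicit stepsize.

**Theorem 3.5 (Global Convergence).** *Let Assumption 2.1 hold and let $\underline\sigma_X>0$. Run (2.1) with a constant stepsize*
$$
0<\eta\le\eta_0:=\frac1{160\,\alpha\kappa^2}=\frac{\underline\sigma_Q^2\,\underline\sigma_X^3}{160\,(1+\|R\|)^3(1+\|B\|)^6}\left(\frac1{C(K^0)+1}\right)^3 .
$$
*Suppose that (2.2) holds at each iterate whose cost is at most $C(K^0)$. Then, for all $N\ge0$,*
$$
C(K^N)-C(K^*)\le\exp\Big(-\frac{2\eta\,\underline\sigma_X^2\underline\sigma_R}{\|\Sigma_{K^*}\|}\,N\Big)\big(C(K^0)-C(K^*)\big). \tag{3.6}
$$
*In particular, for every $\varepsilon>0$, we have $C(K^N)-C(K^*)\le\varepsilon$ whenever*
$$
N\ge\frac{\|\Sigma_{K^*}\|+1}{2\eta\,\underline\sigma_X^2\underline\sigma_R}\log\frac{C(K^0)-C(K^*)}{\varepsilon}.
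$$
*When $C$ is built from the moments of $\widehat{\mathbb P}_M$, under the same hypotheses, these conclusions hold with $\mathbb P^M$-probability one. They therefore hold with probability greater than $1-\beta$ for every $\beta\in(0,1)$.*

*Proof.* Suppose that $C(K^j)\le C(K^0)$, which is true for $j=0$. Then Section 3.2 applies to $K^j$. The step $\Delta=-\eta\nabla C(K^j)$ satisfies $\|\Delta\|_F\le4\alpha\kappa\eta_0=1/(40\kappa)$. Hence (3.5) and Lemma 3.4 give
$$
\begin{aligned}
C(K^{j+1})-C(K^j)&\le-\eta\,(1-80\alpha\kappa^2\eta)\,\|\nabla C(K^j)\|_F^2\\
&\le-\frac\eta2\|\nabla C(K^j)\|_F^2\\
&\le-\frac{2\eta\,\underline\sigma_X^2\underline\sigma_R}{\|\Sigma_{K^*}\|}\big(C(K^j)-C(K^*)\big).
\end{aligned}
$$
In particular $C(K^{j+1})\le C(K^0)$, so by induction the estimate holds for every $j$. Using $1-s\le e^{-s}$ yields (3.6) and the bound on $N$.

The argument applies to each realized sample separately, which proves the last assertion. $\square$

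The stepsize $\eta_0$ is a monomial in $\underline\sigma_Q$, $\underline\sigma_X$, $1/(1+\|R\|)$, $1/(1+\|B\|)$ and $1/(C(K^0)+1)$. It therefore belongs to the polynomial class $\mathcal H\big(1/(C(K^0)+1)\big)$ of [3, 4]. The Wasserstein radius $\varepsilon_M(\beta)$ named in the statement of [4] enters neither $C$ nor (2.1), so no concentration inequality is needed.

## 4. Examples

The following examples explain the hypothesis and the conclusion of Theorem 3.5. Neither is used in its proof.

### 4.1. Nondegenerate Noise

Condition (2.2) can be checked before running the method. Suppose that $\operatorname{Cov}(x_0)\succeq\nu\mathbf I$ and $D_t\operatorname{Cov}(w_t)D_t^\top\succeq\nu\mathbf I$ for all $t$, with $\nu>0$. By independence, $\operatorname{Cov}(x_t)\succeq\nu\mathbf I$ under every policy. With $\mu_t=\mathbb E[x_t]$, every $(p,s)\in\mathbb R^m\times\mathbb R$ satisfies
$$
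\begin{aligned}
\mathbb E(p^\top x_t+s)^2&\ge\nu|p|^2+(p^\top\mu_t+s)^2,\\
|p|^2+s^2&\le(1+2|\mu_t|^2)|p|^2+2(p^\top\mu_t+s)^2 .
\end{aligned}
$$
If $C(K)\le C(K^0)$, then $|\mu_t|^2\le C(K^0)/\underline\sigma_Q$. Hence (2.2) holds on the whole sublevel set with
$$
\underline\sigma_X=\min\Big\{\frac12,\ \frac{\nu}{1+2C(K^0)/\underline\sigma_Q}\Big\}.
$$

### 4.2. Empirical Cost and True Cost

Theorem 3.5, like the statement in [4], bounds the gap in the cost $C$ whose gradient drives the update. The closing paragraph of the proof in [4] also asserts the same bound for the gap under the unknown law $\mathbb P$. That further assertion is false in general.

Take $T=m=n=1$ and let all system and cost coefficients equal $1$. Let $x_0$ and the true noise be standard normal, and let $\bar w$ be the mean of $M\ge2$ noise samples. By Section 4.1, the hypotheses hold almost surely. For the control $u_0=-kx_0-\ell$, the empirical and true optimality gaps are respectively
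$$
2\big(k-\tfrac12\big)^2+2\big(\ell-\tfrac{\bar w}2\big)^2
\qquad\text{and}\qquad
2\big(k-\tfrac12\big)^2+2\ell^2 .
$$
As the first tends to zero, the second tends to $\bar w^2/2$. For fixed $M$ and small $\varepsilon$, this limit exceeds $\varepsilon$ with probability close to one.

## 5. Conclusion

Global linear convergence of the affine policy gradient method follows from the single identity (3.1). Summed along a trajectory, it gives the cost difference formula and gradient dominance. Summed along the difference of two trajectories, it gives the remainder estimate needed for descent. The resulting stepsize is cubic in $1/(C(K^0)+1)$ and has no explicit dependence on the horizon or the dimensions.
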